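\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\one}{\mathbf 1}

\title{Cue Dependence of Risk-sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the value learned by a risk-sensitive agent can be moved by cues that leave its rewards unchanged. An agent that applies a utility function to the temporal difference (TD) error, as in Shen et al.\ (2014), distorts news about future rewards as well as the rewards themselves. We fix a finite Markov reward chain and consider all finite chains that reproduce it once part of the state, the cue, is hidden. For every law-invariant valuation function, convex or not, we prove that the long-run values of these chains are dense in an interval, and we give both endpoints in terms of entropic maps. The proof rests on a realization theorem: the conditional laws of the TD error can be confined to any finite list that strictly brackets the entropic gains of the chain. It follows that a single stream of coin flips suffices to make every non-entropic agent cue dependent. For positively homogeneous valuations and independent rewards, the endpoints are extreme means over relative entropy balls. Finally, for the polynomial utility functions of prospect theory, we find for which parameters, and how fast, cues between rewards can drive the value of a gamble to its best or worst outcome.
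\end{abstract}

\section{Introduction}

Rewards are usually preceded by signs that they are coming. For a risk-neutral agent who cannot act on these signs, they have no effect in the long run: the value per step is the mean reward, whatever the agent sees. The risk-sensitive Q-learning of Shen, Tobia, Sommer and Obermayer (2014), which extends the piecewise linear rules of Mihatsch and Neuneier (2002) and Niv et al.\ (2012), behaves differently. Its utility function acts on the \emph{temporal difference} (TD) error, and this error contains the change in the agent's prospects as well as the reward. Two environments that pay the same rewards at the same times with the same probabilities can therefore be valued differently. We ask \emph{which values can be taught to such an agent by changing only what it sees.}

The effect of information on nested valuations has been studied in several fields. In mathematical finance, Kupper and Schachermayer (2009) showed that entropic maps are essentially the only time-consistent valuations that depend on the law of the final outcome alone. Lacker (2018) characterized the convex risk measures that nesting moves in only one direction. Beiglb\"ock, Pesenti and Sylvestre (2026) described nested valuations through an invariance that keeps track of the flow of information. In operations research, Iancu, Petrik and Subramanian (2015) compared nested and static coherent risk measures on a given tree. In economics, Dillenberger (2010) and Artstein-Avidan and Dillenberger (2015) studied agents for whom the gradual resolution of one lottery lowers its value, and Duraj and He (2020) optimized the release of news for an agent who adds up utilities of belief changes. In neuroscience, Gagne and Dayan (2021) illustrated how nested risk compounds over intermediate stages. We know of no result that gives the range of the effect for a given reward stream, even for a convex risk measure and independent rewards. The S-shaped utilities used for human subjects are, moreover, neither convex nor concave.

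We obtain this range for all law-invariant valuation functions and all finite irreducible reward chains. The closest mathematical precedents are the comparison theorems of Aubrun and Nechita (2009) and Mu et al.\ (2024). If every entropic map, including the minimum and the maximum, strictly prefers one bounded lottery to another, then the first dominates the second stochastically after a suitable independent lottery is added to both. Our problem requires an equality in law, a choice among several lotteries, and a stationary Markov environment. We reach it through the positivity theorem of Poincar\'e (1883) and P\'olya (1928). Related uses of positive polynomials appear in the coding theory of Markov chains (Marcus and Tuncel, 1993; Einsiedler, Mouat and Tuncel, 2003).

Section~\ref{sec:val} introduces two functions that measure the distance of a valuation function from the entropic maps, and gives a small example of cue dependence. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:human} applies them to the utility functions that have been fitted to human behavior. The proofs are collected in Appendix~\ref{sec:proofs}.

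\section{Valuation Functions and Entropic Gaps}
\label{sec:val}

A \emph{lottery} is a real random variable with finitely many values. A \textbf{valuation function} $\rho$ assigns to each lottery a real number that depends only on its law, such that $\rho(0)=0$ and
\begin{itemize}
\item[I] (monotonicity) $\rho(Y)\le\rho(Z)$ if $Y\le Z$;
\item[II] (translation invariance) $\rho(Y+c)=\rho(Y)+c$ for $c\in\mathbb R$.
\end{itemize}
These are the axioms of Shen et al.\ (2014) for a centralized valuation. We add dependence on the law alone so that one agent can be placed in different environments. No convexity is assumed, and no continuity in the probabilities. The axioms imply $\min Y\le\rho(Y)\le\max Y$.

The \emph{entropic maps} are the valuation functions
\[
K_\lambda(Y):=\frac1\lambda\log\E e^{\lambda Y},\qquad \lambda\in\Rbar:=[-\infty,\infty],
\]
where $K_0$, $K_{-\infty}$ and $K_\infty$ are the mean, the minimum and the maximum. For fixed $Y$, the function $\lambda\mapsto K_\lambda(Y)$ is continuous and nondecreasing on $\Rbar$. We define the upper and lower \textbf{entropic gaps} of $\rho$ by
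\begin{equation}
h^+(\lambda):=\sup_Y\,[\rho(Y)-K_\lambda(Y)],\qquad
h^-(\lambda):=\sup_Y\,[K_\lambda(Y)-\rho(Y)],
\label{eq:gaps}
\end{equation}
where $Y$ ranges over all lotteries. Both are lower semicontinuous with values in $[0,\infty]$. The first is nonincreasing, the second is nondecreasing, and $h^+(\infty)=h^-(-\infty)=0$. The \emph{reflected} valuation $Y\mapsto-\rho(-Y)$ has upper gap $h^-(-\lambda)$, so statements about one gap carry over to the other.

\subsection{Gaps of the Utility-based Shortfall}
\label{sec:shortfall}

Let $u:\mathbb R\to\mathbb R$ be continuous and strictly increasing with $u(0)=0$. The \emph{utility-based shortfall} $\rho(Y)$, at acceptance level $0$, is the unique $m$ with $\E u(Y-m)=0$. Its gaps can be computed from lotteries with two outcomes. For $a,b>0$, let $Y_{a,b}$ take the values $a$ and $-b$ with probabilities proportional to $|u(-b)|$ and $u(a)$, so that $\rho(Y_{a,b})=0$.

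\begin{proposition}\label{prop:two}
For a utility-based shortfall and every $\lambda\in\Rbar$,
\[
h^+(\lambda)=-\inf_{a,b>0}K_\lambda(Y_{a,b}),\qquad
h^-(\lambda)=\sup_{a,b>0}K_\lambda(Y_{a,b}).
\]
\end{proposition}

Call a valuation function \emph{homogeneous} if $\rho(cY)=c\rho(Y)$ for all $c>0$. Rescaling $Y$ in Eq.~\eqref{eq:gaps} then gives
\begin{equation}
h^\pm(\pm\lambda)=G^\pm/\lambda\quad(0<\lambda<\infty),\qquad\text{where } G^\pm:=h^\pm(\pm1).
\label{eq:G}
\end{equation}
Three examples are in common use. The constants in (a) and (b) are derived in Appendix~\ref{sec:proofs}.
\begin{itemize}
\item[(a)] Let $u(x)=x$ for $x\ge0$ and $u(x)=\kappa x$ for $x<0$, with $\kappa>1$. Then $G^+=0$ and $G^-=\vartheta-1-\log\vartheta$, where $\vartheta=\log\kappa/(\kappa-1)$.
\item[(b)] The conditional value-at-risk, which is not a shortfall, is the mean of the lowest fraction $q\in(0,1)$ of outcomes. It has $G^+=0$ and $G^-=\log(1/q)$.
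\item[(c)] The polynomial utility of prospect theory,
\begin{equation}
u(x)=\begin{cases}k_+x^{l_+},&x\ge0,\\-k_-(-x)^{l_-},&x<0,\end{cases}
\qquad k_\pm,\,l_\pm>0,
\label{eq:poly}
\end{equation}
has a homogeneous shortfall if $l_+=l_-$. For $k_\pm=1$ and $l_\pm=1/2$, numerical evaluation of Proposition~\ref{prop:two} gives $G^\pm\approx0.0817$.
\end{itemize}

\subsection{A Coin and a Warning Light}
\label{sec:toy}

Take $u(x)=\operatorname{sign}(x)\sqrt{|x|}$, and let a fair coin pay $0$ or $1$ at every step. By symmetry, the value per step is $1/2$. Now add a light, which is on with probability $1/3$, independently at each step. If it is on, the coming reward is $0$. If it is off, the coming reward is $1$ with probability $3/4$. The rewards are still independent fair coin flips.

Let $m$ be the long-run value per step and $w$ the advantage of ``off'' over ``on''. By Lemma~\ref{lem:compare}, $m$ is found by making the expected utility of the TD error vanish in both states. The equation for ``on'' is $u(-m)+2u(w-m)=0$, so $w=5m/4$. The equation for ``off'' then reads
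\[
3\,u(1-9m/4)+6\sqrt{1-m}=\tfrac72\sqrt m,
\]
with solution $m\approx0.548$. A light that announces wins in the same manner gives $1-m\approx0.452$. The next section shows that the full range for this agent and this coin is approximately $[0.30,0.70]$.

\section{Risk-sensitive Learning with Cues}
\label{sec:main}

A \textbf{reward chain} $\mathcal M$ consists of a finite state space $\mathbf S$ and a kernel $P(s',r\mid s)$ for the next state and the reward. We assume that there are finitely many reward values and that the state process is irreducible. Such a chain describes a Markov decision process under a fixed policy. We write $S_t$ for the state and $R_t$ for the reward on the transition from $S_t$ to $S_{t+1}$. For $\gamma\in[0,1)$, the value function $V_\gamma$ is the unique solution of the risk-sensitive Bellman equation
\begin{equation}
V_\gamma(s)=\rho\big(R_0+\gamma V_\gamma(S_1)\,\big|\,S_0=s\big),
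\label{eq:bellman}
\end{equation}
in which $\rho$ is applied to the conditional law. By Axioms I and II, the right side is a monotone $\gamma$-contraction in the sup-norm. For a shortfall, $V_\gamma$ is what the update
\[
V(S_t)\Leftarrow V(S_t)+\alpha_t\,u\big(R_t+\gamma V(S_{t+1})-V(S_t)\big)
\]
learns. It converges to $V_\gamma$ almost surely if the difference quotients of $u$ lie between two positive constants and the learning rates at each state have infinite sum and finite sum of squares (Shen et al., 2014, Theorem 3.2).\footnote{That theorem is stated for rewards that are conditionally independent of the next state, but its proof uses only their joint kernel. Our results concern Eq.~\eqref{eq:bellman} and do not depend on it.}

A \textbf{cued version} of $\mathcal M$ is a reward chain whose states are pairs $x=(s,c)$, with $s\in\mathbf S$ and $c$ a \emph{cue} from some finite set, such that in stationarity the process $(S_t,R_t)_{t\ge0}$ has the same law as in $\mathcal M$. Cues may be correlated with past and future rewards. They add no time steps, and an observer who ignores them cannot distinguish the two chains. The agent sees them, so its value function solves Eq.~\eqref{eq:bellman} on the larger state space. We call the limit points of $(1-\gamma)V_\gamma(x)$ as $\gamma\uparrow1$ the \emph{long-run values} of the cued version.

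The chain enters the answer through the \emph{entropic gain} of Howard and Matheson (1972),
\begin{equation}
g(\lambda):=\lim_{n\to\infty}\frac1nK_\lambda(R_0+\dots+R_{n-1}),\qquad\lambda\in\Rbar.
\label{eq:gain}
\end{equation}
This function is continuous and nondecreasing (Lemma~\ref{lem:gain}). For real $\lambda$, the number $e^{\lambda g(\lambda)}$ is the Perron root of the matrix with entries $\sum_rP(s',r\mid s)e^{\lambda r}$. If the rewards are independent copies of a lottery $X$, then $g(\lambda)=K_\lambda(X)$. Define
\begin{equation}
g^-:=\max_{\lambda\in\Rbar}\,[g(\lambda)-h^-(\lambda)],\qquad
g^+:=\min_{\lambda\in\Rbar}\,[g(\lambda)+h^+(\lambda)].
\label{eq:ends}
\end{equation}
Both are finite, and they are attained by semicontinuity.

\begin{theorem}\label{th:range}
Let $\rho$ be any valuation function and $\mathcal M$ any reward chain.
\begin{itemize}
\item[(i)] Every long-run value of every cued version of $\mathcal M$ lies in $[g^-,g^+]$.
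\item[(ii)] For every $m\in[g^-,g^+]$ and $\varepsilon>0$, there is a cued version such that $|(1-\gamma)V_\gamma(x)-m|\le\varepsilon$ for all its states $x$ and all $\gamma$ sufficiently close to $1$.
\end{itemize}
\end{theorem}

Part (i) holds because cues do not affect an entropic agent in the long run, while $\rho$ can depart from such an agent by at most a gap at each step. Part (ii) says that there is no other restriction. It follows from a statement that involves no valuation function. For a function $W$ on the states of a cued version, call $R+W(x')-W(x)$ the \emph{TD error of $W$} on a transition from $x$ to $x'$ with reward $R$.

\begin{theorem}\label{th:td}
Suppose that the rewards of $\mathcal M$ and the lotteries $Y_1,\dots,Y_k$ are integer valued, and that
\begin{equation}
\min_iK_\lambda(Y_i)<g(\lambda)<\max_iK_\lambda(Y_i)\qquad\text{for all }\lambda\in\Rbar.
\label{eq:bracket}
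\end{equation}
Then there are a cued version of $\mathcal M$ and an integer valued function $W$ on its states such that, in every state, the conditional law of the TD error of $W$ is exactly the law of one of the $Y_i$. Conversely, the existence of such a version implies \eqref{eq:bracket} with weak inequalities.
\end{theorem}

The proofs are in Appendices~\ref{sec:ptd} and~\ref{sec:prange}. In the construction, the cue is a pair $(i,w)$, where $i$ names the lottery that the agent is about to experience and $w$ is a bounded balance that absorbs the difference between this lottery and the actual reward. The difficulty is to keep the balance bounded on every path while the rewards retain their exact joint law.

The first consequence of Theorem~\ref{th:range} is that the interval rarely reduces to a point.

\begin{corollary}\label{cor:rigid}
Fix a reward chain whose entropic gain is not constant, for example a stream of coin flips. Then $g^-=g^+$ if and only if $\rho=K_\lambda$ for some $\lambda\in\Rbar$.
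\end{corollary}

This is a stationary counterpart of the theorem of Kupper and Schachermayer (2009). They require invariance for all bounded outcomes. Here the same $\rho$ is used at every step, and invariance of the long-run average of one reward stream already forces the entropic form.

The second consequence makes the endpoints explicit. Let $D(\nu\|\mu)$ denote relative entropy.

\begin{corollary}\label{cor:kl}
Let the rewards be independent with law $\mu$, and let $\rho$ be homogeneous and different from the minimum and the maximum. With $\nu$ ranging over the laws on the support of $\mu$,
\[
g^-=\min\{\E_\nu X: D(\nu\|\mu)\le G^-\},\qquad
g^+=\max\{\E_\nu X: D(\nu\|\mu)\le G^+\}.
\]
\end{corollary}

These expressions are the entropic values-at-risk of Ahmadi-Javid (2012). By example (b), the least favorable cues turn the nested conditional value-at-risk into the entropic value-at-risk of the same level. By example (a), favorable cues can remove as much of a loss-averse agent's risk premium as we wish. For a coin that pays $1$ with probability $p$ and $0$ otherwise, the subjective probability of Shen et al.\ (2014) is one point of a band, which extends from $p$ to relative entropy $G^+$ above and $G^-$ below. This gives the range quoted in Section~\ref{sec:toy}.

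\section{Cue Dependence in Models of Human Decision Making}
\label{sec:human}

\subsection{Task}

An experimental trial often has several phases, each of which can show something to the subject. We model this by a cycle of $n$ states. The last transition of each round pays an independent copy of a nonconstant lottery $X$, and the other transitions pay nothing. The entropic gain is $K_\lambda(X)/n$. By Theorem~\ref{th:range}, the long-run values \emph{per round} are dense in $[v_n^-,v_n^+]$, where
\begin{equation}
v_n^-=\max_{\lambda\in\Rbar}\,[K_\lambda(X)-nh^-(\lambda)],\qquad
v_n^+=\min_{\lambda\in\Rbar}\,[K_\lambda(X)+nh^+(\lambda)].
\label{eq:rounds}
\end{equation}
Without cues, the value per round is $\rho(X)$ for every $n$.

\subsection{Polynomial Utility Functions}

Let $\Delta_n:=\max X-v_n^+$ measure how close cues can bring the value to the best outcome, and put $H:=-\log\mathbb P(X=\max X)$. We write $a_n\asymp b_n$ if the ratio lies between two positive constants for all large $n$. The following four cases cover all parameters (for the proof see Appendix~\ref{sec:ppoly}).

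\begin{theorem}\label{th:poly}
Let $\rho$ be the shortfall of the utility function in Eq.~\eqref{eq:poly}.
\begin{itemize}
\item[(i)] Suppose $l_+\le l_-$, and $k_+>k_-$ if $l_+=l_-=1$. Then $\Delta_n=0$ for all large $n$. If $l_+=l_-$, then $\Delta_n=0$ exactly when $nG^+\ge H$.
\item[(ii)] If $l_-<l_+<1$, then $\Delta_n\asymp n^{-(1-l_+)/(l_+-l_-)}$.
\item[(iii)] If $1<l_-<l_+$, then $\Delta_n\asymp n^{-(l_--1)/(l_+-l_-)}$.
\item[(iv)] Suppose $l_-\le1\le l_+$, and $k_+\le k_-$ if $l_+=l_-=1$. Then $\inf_n\Delta_n>0$.
\end{itemize}
The same statements hold for $v_n^--\min X$ after exchanging the indices $+$ and $-$ and defining $H$ by the worst outcome.
\end{theorem}

\subsection{Discussion}

Shen et al.\ (2014) found $l_+<1$ and $l_-<1$ for most of their subjects. For every such agent, $[v_n^-,v_n^+]$ tends to the whole interval $[\min X,\max X]$, and at least one endpoint is reached at a finite $n$. For the agent and the coin of Section~\ref{sec:toy} we have $H/G^\pm\approx8.5$, so nine steps per round suffice to approach any value in $[0,1]$. Within the family \eqref{eq:poly}, only the linear utility keeps the value away from both extremes.

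This has a consequence for choice. Let $X$ and $X'$ be nonconstant lotteries with $\max X>\min X'$, and let $l_\pm<1$. With enough steps per round, the two streams can be cued so that a sufficiently patient agent, choosing once between them, takes $X$. This holds even if $X'$ stochastically dominates $X$. Risk parameters alone therefore do not determine the value of a stream in this model. One must also specify which events the subject treats as states.

In their fits, Shen et al.\ replace $u$ by its linear interpolations on $[-\varphi,0]$ and $[0,\varphi]$, for a small $\varphi>0$. The modified function lies between $u(\cdot-\varphi)$ and $u(\cdot+\varphi)$. It thus changes $\rho$ by at most $\varphi$, and $v_n^\pm$ by at most $n\varphi$.

\section{Summary}

We determined the closure of the set of long-run values that a risk-sensitive agent can assign to a given reward chain. It is an interval, which depends on the chain only through its entropic gain and on the agent only through its entropic gaps. When the gain is not constant, the interval is a point only for entropic agents. For the S-shaped utilities fitted to human subjects, it grows to the full range of the outcomes as steps are added between rewards.

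Three questions remain open. (a) We do not estimate how many cues are needed for a given accuracy. (b) The range at a fixed discount factor is not determined here. (c) We hold the policy fixed. If actions can respond to cues, the cues also acquire instrumental value, which would have to be treated together with the effect studied above.

\appendix

\section{Mathematical Proofs}
\label{sec:proofs}

Throughout, $\|\cdot\|$ is the sup-norm. We use the elementary fact that the value of $K_\lambda$ at a finite mixture of laws lies between its smallest and largest values at the components.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By translation invariance, we may restrict Eq.~\eqref{eq:gaps} to lotteries with $\E u(Y)=0$. Let such a lottery, not identically zero, have positive values $a_i$ with probabilities $p_i$ and negative values $-b_j$ with probabilities $q_j$. Put $c=\sum_ip_iu(a_i)=\sum_jq_j|u(-b_j)|$. Its law is the mixture of the laws of $Y_{a_i,b_j}$ with weights $p_iq_j(u(a_i)+|u(-b_j)|)/c$, and of the constant $0$ with the remaining weight. Hence only these components need be considered. The constant $0$ can be omitted because $|K_\lambda(Y_{a,a})|\le a$ for every $a>0$.
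\end{proof}

\begin{proof}[Derivation of examples (a) and (b)]
In both cases $\rho\le K_0\le K_1$, so $G^+=0$.

In (a), we have $\vartheta<1<\kappa\vartheta$. Put $c=e^{1-\kappa\vartheta}$, so that $c\kappa=e^{1-\vartheta}$. The function $e^{-x}+cu(x)$ is convex on each half-line. Its minima there are at $a=\kappa\vartheta-1$ and $-b=\vartheta-1$, and both equal $\vartheta e^{1-\vartheta}$. Thus $\E u(Y)=0$ implies $\E e^{-Y}\ge\vartheta e^{1-\vartheta}$, with equality for $Y_{a,b}$.

In (b), Jensen's inequality on the lowest fraction $q$ gives $\E e^{-Y}\ge qe^{-\rho(Y)}$. Equality is approached when $Y$ is $0$ with probability $q$ and very large otherwise.
\end{proof}

The next two lemmas are standard. We include proofs because we need them for general $\rho$ and for $\lambda=\pm\infty$.

\begin{lemma}\label{lem:compare}
For a reward chain and a function $W$ on its states, let $d(s):=\rho(R_0+W(S_1)-W(s)\mid S_0=s)$. Then, at every state,
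\[
\min d-2(1-\gamma)\|W\|\le(1-\gamma)V_\gamma\le\max d+2(1-\gamma)\|W\|.
\]
\end{lemma}

\begin{proof}
Let $T$ be the operator in Eq.~\eqref{eq:bellman}, and put $c=\max d/(1-\gamma)+\|W\|$. By Axioms I and II,
\[
T(W+c)\le W+\max d+(1-\gamma)\|W\|+\gamma c=W+c.
\]
Iterating $T$ gives $V_\gamma\le W+c$. The lower bound is proved in the same way.
\end{proof}

\begin{lemma}\label{lem:gain}
For a reward chain, let $\Sigma_n:=R_0+\dots+R_{n-1}$.
\begin{itemize}
\item[(a)] The limit \eqref{eq:gain} exists for every initial law and does not depend on it. The function $g$ is continuous and nondecreasing on $\Rbar$, and real analytic on $\mathbb R$.
\item[(b)] $n^{-1}K_\lambda(\Sigma_n\mid S_0=s)\to g(\lambda)$ uniformly in $s$ and $\lambda\in\Rbar$.
\item[(c)] For every $\lambda\in\Rbar$ and $\varepsilon>0$, there is $W$ such that
\[
|K_\lambda(R_0+W(S_1)-W(s)\mid S_0=s)-g(\lambda)|\le\varepsilon\qquad\text{for all }s.
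\]
\end{itemize}
In particular, all cued versions of a chain have the same entropic gain.
\end{lemma}

\begin{proof}
For real $\lambda$, let $\chi(\lambda)$ be the Perron root of the matrix described after Eq.~\eqref{eq:gain}, with positive right eigenvector $f$. The root is simple and hence analytic in $\lambda$. Also $\chi(0)=1$, and $\chi'(0)$ is the stationary mean reward. So $g(\lambda):=\lambda^{-1}\log\chi(\lambda)$ extends analytically to $0$.

For real $\lambda\ne0$, statement (c) holds with $\varepsilon=0$ and $W=\lambda^{-1}\log f$. For $\lambda=0$ it holds with $\varepsilon=0$ and a solution $W$ of the Poisson equation. Iterating gives
\[
K_\lambda\big(\Sigma_n+W(S_n)-W(s)\mid S_0=s\big)=ng(\lambda).
\]
This proves pointwise convergence in (b) on $\mathbb R$. Thus $g$ is bounded and nondecreasing, and we extend it continuously to $\Rbar$.

If every value of a lottery $Z$ has probability at least $p$, then
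\begin{equation}
|K_{\pm\infty}(Z)-K_{\pm\lambda}(Z)|\le\lambda^{-1}\log(1/p)\qquad(0<\lambda<\infty).
\label{eq:atoms}
\end{equation}
Let $p_0$ be the smallest positive value of $P$. Applying \eqref{eq:atoms} to $\Sigma_n$ with $p=p_0^n$ gives convergence at $\pm\infty$. Applying it to the TD error with $p=p_0$ and large $\lambda$ gives (c) at $\pm\infty$. Pointwise convergence of monotone functions to a continuous function on a compact interval is uniform, so (b) holds. Arbitrary initial laws are covered by the remark on mixtures. Finally, Eq.~\eqref{eq:gain} depends only on the law of the reward sequence.
\end{proof}

\subsection{Prescribing the TD Errors}
\label{sec:ptd}

We call a real rational function of $z$ \emph{positive} if it is finite and strictly positive on $(0,\infty)$. Let $\omega(z):=z+1/z\ge2$. We use the following classical result.

\begin{proposition}[Poincar\'e, 1883; P\'olya, 1928]\label{prop:polya}
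If a real polynomial $q$ is strictly positive on $(0,\infty)$, then $(1+z)^Nq(z)$ has nonnegative coefficients for all sufficiently large $N$.
\end{proposition}

\begin{lemma}\label{lem:weights}
Let $p_1,\dots,p_k$ be continuous on $(0,\infty)$, with $\max_ip_i>0$ everywhere. Suppose that there are $C>0$, $L>1$ and indices $i_0,i_\infty$ such that
\[
|p_i|\le\omega^C\ \text{ for all } i,\qquad
p_{i_0}\ge\omega^{-C}\ \text{ on }(0,1/L],\qquad
p_{i_\infty}\ge\omega^{-C}\ \text{ on }[L,\infty).
\]
Then there are positive rational functions $\theta_i$ with $\sum_i\theta_i=1$ and $\sum_i\theta_ip_i>0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
On $J=[1/(3L),3L]$, the sum $\sum_i\max(p_i,0)\,p_i$ has a positive minimum. Extend each $\max(p_i,0)$ from $J$ by constants, so that it becomes a continuous function of $z/(1+z)\in[0,1]$. Add a small positive constant and apply the Weierstrass approximation theorem. We obtain bounded positive rational functions $q_i$ such that $\sum_iq_ip_i$ has a positive minimum on $J$. Consider
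\[
\Phi_N:=\sum_iq_ip_i+\Big(\frac z{2L}\Big)^Np_{i_\infty}+\Big(\frac1{2Lz}\Big)^Np_{i_0}.
\]
The second term is positive for $z\ge L$, and it is at most $2^{-N}\omega^C$ in absolute value for $z\le L$. The third is positive for $z\le1/L$ and obeys the same bound for $z\ge1/L$. Hence $\Phi_N>0$ on $J$ for large $N$.

For $z\ge3L$ we have $\Phi_N\ge(z/2L)^N\omega^{-C}-C'\omega^C$, with $C'$ independent of $N$. Since $z/2L\ge3/2$, this is positive for all such $z$ once $N$ is large. The range $z\le1/(3L)$ is symmetric. Divide the coefficients of the $p_i$ in $\Phi_N$ by their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:td}]
For the converse, apply Lemma~\ref{lem:compare} with $\rho=K_\lambda$ to the cued version. The functions from Lemma~\ref{lem:gain}(c) show that its long-run value is $g(\lambda)$. The given $W$ shows that this value lies between $\min_iK_\lambda(Y_i)$ and $\max_iK_\lambda(Y_i)$.

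Now assume \eqref{eq:bracket}. Write $z=e^\lambda$ and
\[
y_i(z):=\E z^{Y_i}=z^{K_\lambda(Y_i)},\qquad A_{ss'}(z):=\sum_rP(s',r\mid s)z^r.
\]
These are Laurent polynomials. For positive continuous functions $a,b$ on $(0,\infty)$, write $a\prec b$ if $b-a=(z-1)c$ with $c$ continuous and strictly positive on $(0,\infty)$. This relation is transitive, and $a\prec b$ implies $a^n\prec b^n$ for integers $n\ge1$. Since
\begin{equation}
z^\beta-z^\alpha=\log z\int_\alpha^\beta z^v\,dv,
\label{eq:int}
\end{equation}
we have $z^{\alpha(z)}\prec z^{\beta(z)}$ whenever $\alpha<\beta$ are continuous functions.

\medskip\noindent\emph{Step 1: two rational mixtures of the $y_i$.}
By compactness of $\Rbar$, there is $\eta>0$ such that both inequalities in \eqref{eq:bracket} hold with a margin greater than $2\eta$. Put
\[
p_i(z):=\int_{K_\lambda(Y_i)}^{g(\lambda)-\eta}z^v\,dv.
\]
Then $\max_ip_i>0$. The limits of integration lie in a fixed interval $[-B,B]$, on which $\omega^{-B}\le z^v\le\omega^B$. Thus $|p_i|\le2B\omega^B$. If $i_\infty$ minimizes $K_\infty(Y_i)$, then $K_\lambda(Y_{i_\infty})<g(\lambda)-2\eta$ for large $\lambda$, and so $p_{i_\infty}\ge\eta\omega^{-B}$ for large $z$. The same bound holds for small $z$ with an index $i_0$ that minimizes $K_{-\infty}(Y_i)$.

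Lemma~\ref{lem:weights} therefore gives weights $\theta_i^-$. Applied to the integrals from $g(\lambda)+\eta$ to $K_\lambda(Y_i)$, it also gives weights $\theta_i^+$. By \eqref{eq:int}, the positive rational functions $y^\pm:=\sum_i\theta_i^\pm y_i$ satisfy
\[
y^-\prec z^{g(\lambda)-\eta},\qquad z^{g(\lambda)+\eta}\prec y^+.
\]
By Lemma~\ref{lem:gain}(b), we can fix $n$ with $|K_\lambda(\Sigma_n\mid S_0=s)-ng(\lambda)|<n\eta$ for all $s$ and $\lambda$. Since $(A^n\one)(s)=z^{K_\lambda(\Sigma_n\mid S_0=s)}$, we get
\begin{equation}
(y^-)^n\prec(A^n\one)(s)\prec(y^+)^n\qquad\text{for all }s.
\label{eq:sandwich}
\end{equation}

\noindent\emph{Step 2: a polynomial identity.}
Define matrices $B^\pm:=\sum_{j=0}^{n-1}(y^\pm)^{n-1-j}A^j$ and vectors
\[
f^-:=B^-\,\frac{(y^+)^n\one-A^n\one}{z-1},\qquad
f^+:=B^+\,\frac{A^n\one-(y^-)^n\one}{z-1}.
\]
For $z>0$, the matrices $B^\pm$ are nonnegative with positive diagonals. By \eqref{eq:sandwich}, all entries of $f^\pm$ are therefore positive rational functions. The sums defining $B^\pm$ telescope, and polynomials in $A$ commute, so
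\[
(A-y^-I)f^-=\frac{\big(A^n-(y^-)^nI\big)\big((y^+)^nI-A^n\big)\one}{z-1}=(y^+I-A)f^+.
\]
That is, $A(f^-+f^+)=y^-f^-+y^+f^+$. With $F_i:=\theta_i^-f^-+\theta_i^+f^+$, this becomes
\begin{equation}
A\sum_iF_i=\sum_iy_iF_i.
\label{eq:identity}
\end{equation}
Eq.~\eqref{eq:identity} is preserved if all $F_i$ are multiplied by one scalar function. Multiplying by a positive common denominator, and then by a large power of $1+z$, we may assume by Proposition~\ref{prop:polya} that every entry of every $F_i$ is a nonzero polynomial with nonnegative coefficients.

At $z=1$, Eq.~\eqref{eq:identity} says that $\sum_iF_i(1)$ is fixed by the irreducible stochastic matrix $A(1)$. This vector is therefore constant, and we scale it to $\one$. Writing the entry of $F_i$ at $s$ as $\sum_w\nu(i,w\mid s)z^w$, we obtain for each $s$ a finitely supported probability law $\nu(\cdot\mid s)$.

\medskip\noindent\emph{Step 3: the cued chain.}
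Comparing the coefficients of $z^j$ in \eqref{eq:identity} gives
\begin{equation}
\tau_s(j):=\sum_{\substack{s',r,i',w'\\ r+w'=j}}P(s',r\mid s)\,\nu(i',w'\mid s')
=\sum_{i,w}\nu(i,w\mid s)\,\mathbb P(w+Y_i=j).
\label{eq:tau}
\end{equation}
On the states $(s,i,w)$ with $\nu(i,w\mid s)>0$, define
\[
\hat P(s',i',w',r\mid s,i,w):=\mathbb P(w+Y_i=r+w')\,
\frac{P(s',r\mid s)\,\nu(i',w'\mid s')}{\tau_s(r+w')},
\]
with $0/0:=0$. If $\mathbb P(w+Y_i=j)>0$ at such a state, then $\tau_s(j)>0$ by the second expression in \eqref{eq:tau}. By the first, the transitions with $r+w'=j$ have total mass $\mathbb P(w+Y_i=j)$. Hence $\hat P$ is a probability kernel, and the TD error of $W(s,i,w):=w$ has the law of $Y_i$ in state $(s,i,w)$.

The second expression in \eqref{eq:tau} also gives
\[
\sum_{i,w}\nu(i,w\mid s)\,\hat P(s',i',w',r\mid s,i,w)=P(s',r\mid s)\,\nu(i',w'\mid s'),
\]
an intertwining relation of the kind used by Rogers and Pitman (1981). Let $\pi$ be the stationary law of $\mathcal M$, and start the new chain from $\pi(s)\nu(i,w\mid s)$. By induction on $t$, the probability of the history $(s_0,r_0,\dots,r_{t-1},s_t)$ together with the cue $(i,w)$ at time $t$ is
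\[
\pi(s_0)\Big(\prod_{j<t}P(s_{j+1},r_j\mid s_j)\Big)\,\nu(i,w\mid s_t).
\]
So the initial law is stationary, and $(S_t,R_t)_{t\ge0}$ has the same law as in $\mathcal M$.

It remains to obtain irreducibility. The stationary law charges every state, so the new chain splits into closed irreducible classes. Each class induces a stationary law of $(S_t,R_t)_{t\ge0}$, and the law in $\mathcal M$ is a convex combination of these with positive weights. The law in $\mathcal M$ is ergodic, hence extreme among stationary laws. Every class therefore induces this same law, and any one class is the required cued version.
\end{proof}

\subsection{The Range of Long-run Values}
\label{sec:prange}

\begin{proof}[Proof of Theorem~\ref{th:range}]
(i) Fix a cued version, $\lambda\in\Rbar$ and $\varepsilon>0$. Take $W$ from Lemma~\ref{lem:gain}(c), applied to this version. By Eq.~\eqref{eq:gaps}, the function $d$ of Lemma~\ref{lem:compare} satisfies
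\[
g(\lambda)-h^-(\lambda)-\varepsilon\le d\le g(\lambda)+h^+(\lambda)+\varepsilon.
\]
By that lemma, all long-run values obey the same bounds. Let $\varepsilon\downarrow0$ and optimize each bound over $\lambda$.

(ii) Part (i) shows $g^-\le g^+$. If they are equal, $\mathcal M$ itself has the required property. Otherwise it suffices to treat $g^-<m<g^+$.

For each $\lambda\in\Rbar$ we have $m-g(\lambda)<h^+(\lambda)$, so some lottery $Y$ satisfies $\rho(Y)-K_\lambda(Y)>m-g(\lambda)$. After a translation, $\rho(Y)=m$ and $K_\lambda(Y)<g(\lambda)$. In the same way, $g(\lambda)-m<h^-(\lambda)$ gives a lottery $Z$ with $\rho(Z)=m$ and $K_\lambda(Z)>g(\lambda)$. These strict inequalities persist in a neighborhood of $\lambda$. By compactness of $\Rbar$, there are finitely many lotteries $Y_1,\dots,Y_k$, all with $\rho(Y_i)=m$, that satisfy \eqref{eq:bracket} with a uniform positive margin.

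Choose $\delta>0$ smaller than this margin and than $\varepsilon$. Round the rewards and the $Y_i$ down to multiples of $\delta$. This lowers each of $g(\lambda)$, $K_\lambda(Y_i)$ and $\rho(Y_i)$ by an amount in $[0,\delta]$, so \eqref{eq:bracket} still holds. Condition \eqref{eq:bracket} is invariant under a change of unit. Theorem~\ref{th:td}, in units of $\delta$, gives a cued version of the rounded chain and a function $W$ whose TD error has valuation in $[m-\delta,m]$ in every state.

Now restore the rewards. At each step, draw $R_t$ with fresh randomness from its conditional law in $\mathcal M$ given $S_t$, $S_{t+1}$ and the rounded reward. The result is a cued version of $\mathcal M$, and each TD error has increased by an amount in $[0,\delta]$. Hence $|d-m|\le\delta$, and Lemma~\ref{lem:compare} gives
\[
|(1-\gamma)V_\gamma(x)-m|\le\delta+2(1-\gamma)\|W\|.\qedhere
\]
\end{proof}

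\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
If $\rho=K_\lambda$, then $h^\pm(\lambda)=0$, and so $g^+\le g(\lambda)\le g^-\le g^+$.

For the converse, we first show that $K_b-K_a$ is unbounded above on lotteries whenever $a<b$. By monotonicity in $\lambda$ and reflection, it suffices to take $0<a<b<\infty$. If $Y$ equals $L>0$ with probability $e^{-aL}$ and $0$ otherwise, then $K_a(Y)\le(\log2)/a$, whereas $K_b(Y)\ge L(1-a/b)$.

Now let $a$ attain the minimum and $b$ the maximum in Eq.~\eqref{eq:ends}. Then $K_b-K_a\le h^-(b)+h^+(a)<\infty$ on all lotteries, so $b\le a$. Hence all three terms on the right of
\[
g^+-g^-=[g(a)-g(b)]+h^+(a)+h^-(b)
\]
are nonnegative. Being analytic, nondecreasing and nonconstant, $g$ is strictly increasing. So $g^+=g^-$ forces $a=b$ and $h^+(a)=h^-(a)=0$, that is, $\rho=K_a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
By reflection, it suffices to treat $g^+$. Let $X$ have law $\mu$. Choose $Y$ with $\rho(Y)>\min Y$. For $\lambda<0$,
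\[
\rho(cY)-K_\lambda(cY)=c\,[\rho(Y)-K_{c\lambda}(Y)]\to\infty\qquad(c\to\infty),
\]
so $h^+(\lambda)=\infty$. If $G^+>0$, then also $h^+(0)=\infty$, by Eq.~\eqref{eq:G} and monotonicity. If $G^+=\infty$, only $\lambda=\infty$ remains, and both sides of the claimed formula equal $\max X$. Otherwise
\[
g^+=\inf_{0<\lambda<\infty}\,[K_\lambda(X)+G^+/\lambda].
\]
The rest is the usual duality for relative entropy. We have $\E_\nu X\le K_\lambda(X)+D(\nu\|\mu)/\lambda$, with equality for $\mu_\lambda\propto e^{\lambda X}\mu$. As $\lambda$ goes from $0$ to $\infty$, $D(\mu_\lambda\|\mu)$ moves continuously from $0$ to $H=-\log\mathbb P(X=\max X)$. If $0<G^+<H$, choose $\lambda$ with $D(\mu_\lambda\|\mu)=G^+$. If $G^+=0$, both sides equal $\E X$. If $G^+\ge H$, both equal $\max X$.
\end{proof}

\subsection{Rates for Polynomial Utility Functions}
\label{sec:ppoly}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
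Write $\alpha=l_+$, $\beta=l_-$ and $e(\lambda):=\max X-K_\lambda(X)$. By Eq.~\eqref{eq:rounds},
\begin{equation}
\Delta_n=\max_{\lambda\in\Rbar}\,[e(\lambda)-nh^+(\lambda)],
\label{eq:delta}
\end{equation}
and $\lambda=\infty$ contributes $0$. The function $e$ is bounded. For $\lambda>0$, the product $\lambda e(\lambda)=-\log\E\exp(\lambda(X-\max X))$ increases to $H>0$. Since $h^+$ is nonincreasing, $h^+(\lambda_0)>0$ implies that the range $\lambda\le\lambda_0$ can be dropped from \eqref{eq:delta} for large $n$.

For $0<\lambda<\infty$, replace $(a,b)$ by $(a/\lambda,b/\lambda)$ in Proposition~\ref{prop:two}. With $\xi:=(k_+/k_-)\lambda^{\beta-\alpha}$, we get $\lambda h^+(\lambda)=-\log(1-\psi(\xi))$, where
\begin{equation}
\psi(\xi):=\sup_{a,b>0}\frac{\xi a^\alpha(1-e^{-b})-b^\beta(e^a-1)}{\xi a^\alpha+b^\beta}\ge0.
\label{eq:psi}
\end{equation}
The function $\psi$ is nondecreasing. It is positive exactly when
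\[
\xi>\xi_*:=\inf_{a>0}\frac{e^a-1}{a^\alpha}\cdot\inf_{b>0}\frac{b^\beta}{1-e^{-b}}.
\]
Here $\xi_*$ is finite, it is positive exactly when $\beta\le1\le\alpha$, and it equals $1$ if $\alpha=\beta=1$.

\medskip\noindent\emph{Case (iv).}
Either $\alpha>\beta$ and $\xi\to0$ as $\lambda\to\infty$, or $\alpha=\beta=1$ and $\xi\le1$. In both situations $\xi\le\xi_*$ at some finite $\lambda_0>0$. Then $h^+(\lambda_0)=0$, and $\Delta_n\ge e(\lambda_0)>0$ for all $n$.

\medskip\noindent\emph{Case (i).}
If $\alpha<\beta$, then $\xi$ increases to $\infty$ with $\lambda$. If $\alpha=\beta$, then $\xi$ is a constant greater than $\xi_*$. So there are $c,\lambda_0>0$ with $\lambda h^+(\lambda)\ge c$ for all finite $\lambda\ge\lambda_0$. As $\lambda e(\lambda)\le H$, Eq.~\eqref{eq:delta} gives $\Delta_n=0$ for large $n$. If $\alpha=\beta$, then $\lambda h^+(\lambda)=G^+>0$ for $0<\lambda<\infty$, and $h^+(\lambda)=\infty$ for $\lambda\le0$. Hence $\Delta_n=0$ exactly when $nG^+\ge\sup_{\lambda>0}\lambda e(\lambda)=H$.

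\medskip\noindent\emph{Cases (ii) and (iii).}
Put $\sigma=1/(1-\alpha)$ in case (ii) and $\sigma=1/(\beta-1)$ in case (iii). We claim that $\psi(\xi)\asymp\xi^\sigma$ as $\xi\downarrow0$.

In case (ii), $1-e^{-b}\le b^\beta$ and $e^a-1\ge a$. When the ratio in \eqref{eq:psi} is positive, it is therefore at most $\xi a^\alpha-a$. This forces $a<\xi^\sigma$, so the ratio is at most $\xi^{1+\alpha\sigma}=\xi^\sigma$. For the lower bound, take $b=1$ and $a=(\xi/4)^\sigma\le1$, so that $\xi a^\alpha=4a$. The numerator is at least $4a(1-e^{-1})-2a\ge a/2$, and the denominator is at most $5$.

In case (iii), $1-e^{-b}\le b$ and $e^a-1\ge c_0a^\alpha$ for some $c_0>0$. When the ratio is positive, it is at most $b-c_0b^\beta/\xi$, and hence at most $(\xi/c_0)^\sigma$. For the lower bound, take $a=1$ and $b=(\xi/8)^\sigma\le1$, so that $b^\beta=\xi b/8$. The numerator is at least $\xi b/4$, and the denominator is at most $2\xi$. This proves the claim.

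Let $\zeta=\sigma(\alpha-\beta)$. By the claim, there are $c,C,\lambda_0>0$ such that
\[
c\lambda^{-\zeta}\le\lambda h^+(\lambda)\le C\lambda^{-\zeta}\qquad(\lambda_0\le\lambda<\infty).
\]
In this range, a term of \eqref{eq:delta} is at most $(H-nc\lambda^{-\zeta})/\lambda$. It can be positive only if $\lambda>(nc/H)^{1/\zeta}$, and it is then at most $H/\lambda$. So $\Delta_n=O(n^{-1/\zeta})$. Conversely, take $\lambda=(4nC/H)^{1/\zeta}$. For large $n$ we have $\lambda e(\lambda)\ge H/2$, and hence $\Delta_n\ge H/(4\lambda)$. Thus $\Delta_n\asymp n^{-1/\zeta}$, which is the stated rate in both cases.

The statements about $v_n^-$ follow by reflection, which replaces $X$ by $-X$ and exchanges $(k_+,l_+)$ with $(k_-,l_-)$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahmadi-Javid, A. (2012). Entropic value-at-risk: A new coherent risk measure. \emph{Journal of Optimization Theory and Applications}, 155.
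\item Artstein-Avidan, S. and Dillenberger, D. (2015). Dynamic disappointment aversion. Working paper, University of Pennsylvania.
\item Aubrun, G. and Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 45.
\item Beiglb\"ock, M., Pesenti, S.~M. and Sylvestre, M. (2026). Adapted law invariance and time-consistent dynamic risk measures. arXiv:2607.04392.
\item Dillenberger, D. (2010). Preferences for one-shot resolution of uncertainty and Allais-type behavior. \emph{Econometrica}, 78.
\item Duraj, J. and He, K. (2020). Dynamic information design with diminishing sensitivity over news. arXiv:1908.00084.
\item Einsiedler, M., Mouat, R. and Tuncel, S. (2003). When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? \emph{Monatshefte f\"ur Mathematik}, 140.
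\item Gagne, C. and Dayan, P. (2021). Catastrophe, compounding \& consistency in choice. arXiv:2111.06804.
\item Howard, R.~A. and Matheson, J.~E. (1972). Risk-sensitive Markov decision processes. \emph{Management Science}, 18.
\item Iancu, D.~A., Petrik, M. and Subramanian, D. (2015). Tight approximations of dynamic risk measures. \emph{Mathematics of Operations Research}, 40.
\item Kupper, M. and Schachermayer, W. (2009). Representation results for law invariant time consistent functions. \emph{Mathematics and Financial Economics}, 2.
\item Lacker, D. (2018). Law invariant risk measures and information divergences. \emph{Dependence Modeling}, 6.
\item Marcus, B. and Tuncel, S. (1993). Matrices of polynomials, positivity, and finite equivalence of Markov chains. \emph{Journal of the American Mathematical Society}, 6.
\item Mihatsch, O. and Neuneier, R. (2002). Risk-sensitive reinforcement learning. \emph{Machine Learning}, 49.
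\item Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. \emph{Econometrica}, 92.
\item Niv, Y., Edlund, J.~A., Dayan, P. and O'Doherty, J.~P. (2012). Neural prediction errors reveal a risk-sensitive reinforcement-learning process in the human brain. \emph{Journal of Neuroscience}, 32.
\item Poincar\'e, H. (1883). Sur les \'equations alg\'ebriques. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 97.
\item P\'olya, G. (1928). \"Uber positive Darstellung von Polynomen. \emph{Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich}, 73.
\item Rogers, L.~C.~G. and Pitman, J.~W. (1981). Markov functions. \emph{Annals of Probability}, 9.
\item Shen, Y., Tobia, M.~J., Sommer, T. and Obermayer, K. (2014). Risk-sensitive reinforcement learning. \emph{Neural Computation}, 26. arXiv:1311.2097.
\end{list}

\end{document}
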